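\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Cc}{\check{C}}
\DeclareMathOperator{\supp}{supp}

\title{Label-setting without causality: the worst-case error of Dijkstra's method on multimode and opportunistically stochastic shortest path problems.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label-setting methods solve a Multimode Stochastic Shortest Path problem exactly when its costs satisfy certain causality conditions. We remove these conditions and determine the resulting error. Our setting has positive costs, and every possible successor of a node can also be reached by a deterministic control. For each bucket width $\delta\ge 0$ we define an explicit local constant $\rho_\delta\ge1$, equal to $1$ for absolutely $\delta$-causal modes, and prove that the computed labels are within a factor $\rho_\delta$ of the value function. For Dijkstra's method and every cost function, $\rho_0$ is the exact worst-case ratio over graphs and exit costs. For finite control sets with at most $n$ successors per control and $N$ nonzero transition probabilities, and for $L$-bit rational data, we also compute a policy that is $(1+\varepsilon)$-optimal at all nodes in expected time $N^{1+o(1)}(n\rho_0L/\varepsilon)^{O(1)}$. We apply the first result to obtuse meshes, to Riemannian metrics on Cartesian grids, and to bucket methods for the standard Eikonal scheme, whose error we show to be quadratic in the bucket width when that width is small.
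\end{abstract}

\section{Introduction.}

In a Stochastic Shortest Path (SSP) problem, a controller steers a Markov chain to a target and minimizes the expected total cost. The value function $U$ solves a coupled nonlinear system, which is usually treated iteratively. The label-setting methods of Dijkstra \cite{Dijkstra} and Dial \cite{Dial} instead fix the values in a single pass. They are exact when an optimal policy moves only to nodes of smaller value (smaller by the bucket width, for Dial's method) \cite{Bertsekas,Tsitsiklis,Vlad}.

Vladimirsky \cite{Vlad} made this requirement checkable for Multimode SSPs (MSSPs). His main result is that label-setting is exact if every mode is \emph{absolutely $\delta$-causal}, together with three sufficient conditions on the cost for this property. Gaspard and Vladimirsky \cite{GV} weakened these conditions and extended them to Opportunistically Stochastic Shortest Path problems (OSSPs). Such criteria give no information once they fail, however slightly. The use of label-setting to approximate non-causal problems is listed as an open question in \cite[Section 5]{Vlad}.

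We answer this question for OSSPs with positive costs and a reachable target, and hence for such MSSPs. The \emph{causality defect} $\rho_\delta$ (Definition \ref{def:rho}) is computed node by node from the transition costs and probabilities. It is always finite, and we prove the following.
\begin{enumerate}
\item The labels $D$ computed with bucket width $\delta\ge0$ satisfy $U\le D\le\rho_\delta U$, whatever the size of the graph (Theorem \ref{thm:upper}). Absolutely $\delta$-causal modes have $\rho_\delta=1$, so the exactness theorem of \cite{Vlad} is a special case.
\item For Dijkstra's method the bound is sharp for \emph{every} cost function: the supremum of $D/U$ over graphs built from that cost function and from exit nodes is $\rho_0$ (Theorem \ref{thm:sharp}).
\item For finite control sets and rational data, the factor $\rho_0$ can be reduced to $1+\varepsilon$ by a different algorithm, based on minimum-cost flows (Theorem \ref{thm:scheme}). Its time is almost linear in the size of the problem, and polynomial in $\rho_0/\varepsilon$, the number of successors per control, and the bit length. In particular, it depends only polylogarithmically on the ratio between costs at different nodes.
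\end{enumerate}

Section \ref{s:ssp} describes the problem, the methods and prior work. The first two results are proved in Section \ref{s:defect} and the third in Section \ref{s:scheme}. In Section \ref{s:pde} we estimate the defect for discretized Hamilton--Jacobi equations, and improve the error bound of Rasch and Satzger \cite{RS} for small buckets from first to second order. Section \ref{s:concl} lists limitations and open problems.

\section{Stochastic Shortest Path Problem.}
\label{s:ssp}

Let $X=\{x_1,\dots,x_M,t\}$, where the target $t$ is absorbing and cost-free. Each $x\ne t$ has a set of successors $\Nb(x)\subset X\setminus\{x\}$ and a set of controls $A(x)$. We regard the sets $A(x)$ as disjoint. A control $a\in A(x)$ has a cost $C(a)$ and a vector $p(a)$ of transition probabilities on $\Nb(x)$. We say that $a$ is \emph{supported in} $S$ if $\supp p(a)\subset S$, and we write $p(a)\cdot Y=\sum_z p_z(a)Y(z)$. Throughout the paper we assume:
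\begin{itemize}
\item[\bf(A1)] Each $A(x)$ is compact, $p$ is continuous, and $C$ is finite, positive and lower semicontinuous.
\item[\bf(A2)] For each $z\in\Nb(x)$ some $a\in A(x)$ has $p_z(a)=1$. The least cost of such a control is denoted by $c_{xz}$.
\item[\bf(A3)] The target can be reached from every node along arcs $x\to z\in\Nb(x)$.
\end{itemize}
Condition (A2) defines the OSSPs of \cite{GV}. In an MSSP a control consists of a \emph{mode} $m\subset\Nb(x)$ and an arbitrary distribution $\xi$ on $m$, with a positive continuous cost $C^m(\xi)$. Thus (A1) and (A2) hold for all MSSPs. We call $x$ an \emph{exit node} if $\Nb(x)=\{t\}$.

Let $\J(x,\mu)$ be the expected total cost of a policy $\mu$ started at $x$, and let $U(x)=\inf_\mu\J(x,\mu)$. The costs are bounded away from zero and some policy is \emph{proper}, i.e., reaches $t$ almost surely. By \cite{BT}, there is then a proper optimal stationary policy, and $U$ is the unique solution of
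\begin{equation}\label{eq:DP}
U(t)=0,\qquad U(x)=\min_{a\in A(x)}\{C(a)+p(a)\cdot U\}\quad(x\ne t).
\end{equation}
We will use the following standard comparison principle.

\begin{lemma}\label{lem:comp}
Let $Y:X\to\R$ satisfy $Y(t)=0$, and let $\lambda>0$.

(i) If $Y(x)-p(a)\cdot Y\le\lambda C(a)$ for all $x\neq t$ and $a\in A(x)$, then $Y\le\lambda U$.

(ii) If a stationary policy $\mu$ satisfies $Y(x)-p(\mu(x))\cdot Y\ge\lambda C(\mu(x))$ for all $x\ne t$, then $\lambda\J(\cdot,\mu)\le Y$.
\end{lemma}

\begin{proof}
If a policy started at $x$ visits the nodes $y_k$ and uses the controls $a_k$, then
\begin{equation}\label{eq:tele}
Y(x)-\E\,Y(y_K)=\E\sum_{k<K}\big(Y(y_k)-p(a_k)\cdot Y\big).
\end{equation}
For (i), take a proper optimal policy and let $K\to\infty$. In (ii), the left side is bounded in $K$, so $\mu$ has finite cost and is proper. Again let $K\to\infty$.
\end{proof}

\subsection{Label-setting methods.}

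We start with the set of accepted nodes $P_1=\{t\}$ and the label $D(t)=0$. At stage $k$, each $x\notin P_k$ has the tentative label
\[
D_k(x)=\min\{C(a)+p(a)\cdot D:\ a\in A(x)\text{ is supported in }P_k\},
\]
where $\min\emptyset=+\infty$. Put
\[
\ell_k=\min_{x\notin P_k}D_k(x),\qquad \bar\ell_k=\max_{i\le k}\ell_i .
\]
These numbers are finite by (A2) and (A3). Without causality the sequence $\ell_k$ need not be monotone.

A \emph{label-setting method of width $\delta\ge0$} selects a nonempty set of nodes $x\notin P_k$ with
\begin{equation}\label{eq:rule}
D_k(x)\le\bar\ell_k+\delta .
\end{equation}
It gives them the permanent labels $D(x)=D_k(x)$ and adds them to $P_k$ to form $P_{k+1}$, until all nodes are accepted. \emph{Dijkstra's method} selects one node with $D_k(x)=\ell_k$. For bounded outdegrees it takes $O(M\log M)$ operations, a local minimization being counted as one. Rule \eqref{eq:rule} also covers Dial's method, which accepts the whole lowest nonempty bucket $[j\delta,(j+1)\delta)$, and the untidy queue of \cite{YBS}, which accepts one node of that bucket at a time.

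The controls attaining the permanent labels lead only to previously accepted nodes. They form a proper policy whose cost is $D$, by induction on the stage. In particular $D\ge U$.

\begin{remark}[\emph{Prior work}]
The exactness criterion of \cite{GV} compares the cost of a control with the convexified cost of its ``oblique projection'', in which one successor is deleted. Our defect is a quantitative version of that comparison. The correctness of Dijkstra's method is studied in an abstract setting in \cite{Sanada}. In \cite{Arief} it is studied for reduced costs, which involve the unknown value function.

The closest error estimate is that of Rasch and Satzger \cite{RS}, for the untidy queue applied to one causal scheme. We borrow their idea of showing that a multiple of the output is a subsolution.

Mirebeau and Mouheb \cite{MM} solve non-causal Hamilton--Jacobi schemes by an iterative narrow band method in quasi-linear time. Their dependence on $1/\varepsilon$ is polylogarithmic, and so better than ours. Their analysis uses memory and contraction properties at a time scale common to all nodes. Theorem \ref{thm:scheme} needs no such common scale.
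\end{remark}

\section{The causality defect and the error of label-setting.}
\label{s:defect}

\subsection{Definition of the defect.}

\begin{example}\label{ex:two}
Let $M=2$, and let each of $x_1,x_2$ have $t$ and the other node as successors. Both deterministic moves cost $1$, and a fair lottery between them costs $c<1/2$. Then $U(x_1)=U(x_2)=2c$. The first node accepted by Dijkstra's method cannot use the lottery and receives the label $1$. The ratio $(1/2)/c$ has a local meaning: the part of the lottery that leads to $t$ would cost $1/2$ if bought separately, while the whole lottery costs $c$.
\end{example}

To price a part of a control in general, we use the homogeneous convex envelope of the cost. For a nonnegative vector $\eta$ on $\Nb(x)$, let
\[
\Cc_x(\eta)=\inf\Big\{\sum_i\lambda_iC(a_i):\ \lambda_i\ge0,\ a_i\in A(x),\ \sum_i\lambda_ip(a_i)=\eta\Big\},
\]
where the sums are finite. This function is convex and positively homogeneous. It satisfies $\Cc_x(p(a))\le C(a)$ and $0\le\Cc_x(\eta)\le\sum_z\eta_zc_{xz}$, with equality on the right if $\eta$ has a single nonzero entry. For $S\subset\Nb(x)$, let $p_S(a)$ be obtained from $p(a)$ by setting the entries outside $S$ to zero.

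\begin{definition}\label{def:rho}
For $\delta\ge0$, the \emph{causality defect} of a control $a\in A(x)$ is
\begin{equation}\label{eq:rho}
\rho_\delta(a)=\max_{S\subset\Nb(x)}\ \frac{\Cc_x(p_S(a))+\delta\sum_{z\notin S}p_z(a)}{C(a)},
\end{equation}
except that $\rho_\delta(a)=1$ if $x$ is an exit node. We put $\rho_\delta(x)=\sup_{a\in A(x)}\rho_\delta(a)$ and $\rho_\delta=\max_{x\ne t}\rho_\delta(x)$.
\end{definition}

A cheapest deterministic control gives the first of the inequalities
\[
1\le\rho_\delta(x)\le\frac{\max\{\delta,\ \max_zc_{xz}\}}{\min_{a\in A(x)}C(a)},
\]
and the upper bound on $\Cc_x$ gives the second. The number $\rho_0(x)$ does not change if all costs at $x$ are multiplied by a constant. It is the analogue, on the positive cone, of the suppression constant of an unconditional basis \cite{AK}.

\begin{lemma}\label{lem:dual}
Let $S\subset\Nb(x)$. Call $g\in\R^S$ \emph{admissible} if $p(b)\cdot g\le C(b)$ for every $b\in A(x)$ supported in $S$.

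(i) If $g$ is admissible, then $\eta\cdot g\le\Cc_x(\eta)$ for every $\eta\ge0$ supported in $S$.

(ii) If $\eta\ge0$ and $\supp\eta=S$, then $\eta\cdot g=\Cc_x(\eta)$ for some admissible $g$.
\end{lemma}

\begin{proof}
A decomposition of $\eta$ gives positive weight only to controls supported in $S$, which proves (i). For (ii) we may assume $S\neq\emptyset$. Let $g$ be a subgradient, at the interior point $\eta$, of the restriction of $\Cc_x$ to the nonnegative orthant of $\R^S$. Testing the subgradient inequality at $0$ and $2\eta$ gives $\eta\cdot g=\Cc_x(\eta)$. Testing it at $p(b)$ then gives $p(b)\cdot g\le\Cc_x(p(b))\le C(b)$.
\end{proof}

\subsection{The upper bound.}

\begin{theorem}\label{thm:upper}
Under (A1)--(A3), every label-setting method of width $\delta\ge0$ produces labels satisfying
\[
U(x)\le D(x)\le\rho_\delta\,U(x)\qquad\text{for all }x\in X .
\]
\end{theorem}

\begin{proof}
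Only the second inequality remains to be proved. A node accepted late may have a smaller label than one accepted early, so we work with a majorant of $D$. Let $k(x)$ be the stage at which $x$ is accepted, and set
\[
Y(t)=0,\qquad Y(x)=\max\{D(x),\bar\ell_{k(x)}\}\quad(x\ne t).
\]
Fix $x\ne t$. There is a stage $i\le k(x)$ such that
\begin{equation}\label{eq:stage}
Y(x)\le D_i(x)\qquad\text{and}\qquad Y(x)\le\bar\ell_i+\delta .
\end{equation}
Indeed, if $Y(x)=D(x)$, take $i=k(x)$ and use \eqref{eq:rule}. Otherwise $Y(x)=\ell_i$ for some $i\le k(x)$, and $\ell_i\le D_i(x)$ because $x\notin P_i$.

Let $S=\Nb(x)\cap P_i$ and $g_z=Y(x)-Y(z)$. For every $b\in A(x)$ supported in $S$,
\[
Y(x)\le D_i(x)\le C(b)+p(b)\cdot D\le C(b)+p(b)\cdot Y .
\]
Thus the restriction of $g$ to $S$ is admissible. If $z\in\Nb(x)\setminus S$, then $k(z)\ge i$. Hence $Y(z)\ge\bar\ell_i$, and $g_z\le\delta$ by \eqref{eq:stage}. Lemma \ref{lem:dual}(i) now gives, for \emph{every} $a\in A(x)$,
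\begin{equation}\label{eq:sub}
Y(x)-p(a)\cdot Y=p(a)\cdot g\le\Cc_x(p_S(a))+\delta\sum_{z\notin S}p_z(a)\le\rho_\delta(a)\,C(a).
\end{equation}
At an exit node the last step holds because $S=\{t\}=\Nb(x)$. By Lemma \ref{lem:comp}(i), $D\le Y\le\rho_\delta U$.
\end{proof}

\begin{remark}[\emph{Isolated non-causal nodes}]
Substituting \eqref{eq:sub} in \eqref{eq:tele} gives $D(x)\le\E\sum_k\rho_\delta(a_k)C(a_k)$, where the sum runs along an optimal stationary policy until absorption. A non-causal node therefore contributes to the error only in proportion to the expected cost that this policy incurs there.
\end{remark}

Next we check that Theorem \ref{thm:upper} contains the exactness theorem of \cite{Vlad}. The hypothesis below follows from the absolute $\delta$-causality of all modes at $x$, which requires a strict inequality for every minimizer.

\begin{proposition}\label{prop:causal}
Let $A(x)$ be a union of compact sets $A^m$. Suppose that for each $m$ and each $W\ge0$ on $\Nb(x)$, the minimum $V=\min_{b\in A^m}\{C(b)+p(b)\cdot W\}$ is attained by some $b$ with $V\ge W_z+\delta$ for all $z\in\supp p(b)$. Then $\rho_\delta(x)=1$.
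\end{proposition}

\begin{proof}
Suppose the quotient in \eqref{eq:rho} exceeds $1$ for some $a\in A^m$ and some $S$. We may assume $S\subset\supp p(a)$. Take $g\in\R^S$ from Lemma \ref{lem:dual}(ii) with $\eta=p_S(a)$, and set $g_z=\delta$ outside $S$. Then $p(a)\cdot g>C(a)$. Let $W_z=K-g_z$, with $K$ so large that $W\ge0$. The control $a$ shows that $V<K$. The minimizer $b$ in the hypothesis then has $g_z>\delta$ on its support, so it is supported in $S$. Admissibility gives $V=C(b)+K-p(b)\cdot g\ge K$, a contradiction.
\end{proof}

\subsection{Sharpness for every cost function.}

A \emph{node type} is a set of controls with costs and transition probabilities on $n$ numbered slots, satisfying (A1) and (A2). Its envelope $\Cc$ and its defect $\rho_0$ are defined by the formulas above. A \emph{network} of this type is an SSP satisfying (A3) in which every non-target node is either an exit node or a copy of the type, with its slots attached to $n$ distinct nodes. If the type is given by modes, all its networks are MSSPs.

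\begin{theorem}\label{thm:sharp}
Fix any node type, with defect $\rho_0$. For every $r<\rho_0$ there are a network of this type and a node $x$ at which Dijkstra's method gives $D(x)>rU(x)$, however ties are broken. Consequently, the supremum of $D(x)/U(x)$ over all networks of this type and all $x\ne t$ equals $\rho_0$.
\end{theorem}

The successor values will be chosen from a subgradient of the cost, as in the remark on necessity in \cite[Section 3.3]{Vlad}. The additional task is to make the same loss recur at every step of a long random path.

\begin{proof}
Since $D\ge U>0$ off the target, we may assume $r\ge1$. Choose a control $a$ with $\rho_0(a)>r$ and write $p=p(a)$. Among the sets of slots maximizing $\Cc(p_S)$, let $S$ be minimal under inclusion. Then $\emptyset\ne S\subset\supp p$. Also $|S|<n$, because $\Cc(p)\le C(a)<\Cc(p_S)$.

Let $g\in\R^S$ be admissible with $p_S\cdot g=\Cc(p_S)$. For $j\in S$, Lemma \ref{lem:dual}(i) and the minimality of $S$ give
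\[
\Cc(p_S)-p_jg_j\le\Cc(p_{S\setminus\{j\}})<\Cc(p_S),
\]
so $g_j>0$. Moreover,
\begin{equation}\label{eq:tight}
\min\{C(b)-p(b)\cdot g:\ b\text{ is supported in }S\}=0 .
\end{equation}
Indeed, this minimum $\theta$ is nonnegative, and the definition of $\Cc$ gives $\Cc(p_S)\ge p_S\cdot g+\theta\sum_{j\in S}p_j$. Put $\bar g=\max_jg_j$, and fix $0<\epsilon<\min_jg_j$ such that
\[
r':=\big(\Cc(p_S)-\epsilon\big)/C(a)>r .
\]

\emph{The network.} For $s>0$ we define a rooted network $G(s)$ recursively. If $s\le\bar g$, it is a single exit node of cost $s$. Otherwise it begins with a \emph{cluster} of $n-|S|+1$ copies of the type, one of which is the root. For each member of the cluster, the slots outside $S$ lead to the other $n-|S|$ members. Slot $j\in S$ leads to the root of a new copy of
\[
G(s-g_j)\ \text{ for the root},\qquad G(s+\epsilon-g_j)\ \text{ for every other member}.
\]
All copies share the target. The parameter stays positive and drops by at least $\min_jg_j-\epsilon$ at each step of the recursion, so the network is finite. It satisfies (A3).

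\emph{The labels.} We claim that, for each copy of some $G(s)$ in the construction, its root receives the label $s$, and $\ell_k\le s$ at every stage up to and including the acceptance of that root. This is clear for exit nodes, and we proceed by induction on the recursion.

Let $k^*$ be the first stage at which a member of the top cluster of $G(s)$ is accepted, and let $k\le k^*$. At stage $k$ the members can use only controls supported in $S$. By \eqref{eq:tight} and the induction hypothesis, the tentative label of the root is at least $s$, and those of the other members are at least $s+\epsilon$. If the successor of the root in some slot $j\in S$ is not in $P_k$, then $\ell_k\le s-g_j$ by induction. If all these successors are in $P_k$, the tentative label of the root equals $s$ by \eqref{eq:tight}. In both cases $\ell_k\le s$. The member accepted at stage $k^*$ has the label $\ell_{k^*}\le s$. It is therefore the root, and its label is $s$. This proves the claim.

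\emph{The value.} Give the height $s$ to all members of the top cluster of each copy of $G(s)$, or to its single node if $s\le\bar g$. Use the control $a$ at every cluster node. Each such step lowers the expected height by at least $p_S\cdot g-\epsilon=r'C(a)$. Heights are positive, so from the root $x$ of $G(s)$ the expected cost of reaching an exit node is at most $s/r'$. Leaving that node costs at most $\bar g$. Hence
\[
\frac{D(x)}{U(x)}\ge\frac{s}{s/r'+\bar g}>r
\]
for all large $s$. The last statement of the theorem follows from Theorem \ref{thm:upper}.
\end{proof}

\begin{remark}[\emph{A small defect does not make exact solution easy}]\label{rem:hard}
Take any finite Markov decision process with discount factor $1-\lambda\in(0,1)$, costs $\kappa(a)\in[0,1]$ and value function $V$, so that $0\le V\le1/\lambda$. By alternating between two copies of the state space, we may assume there are no self-transitions. Given $r>1$, let $\theta=(r-1)\lambda^2$.

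Let the control $a$ now cost $\lambda+\theta\kappa(a)$, move to $t$ with probability $\lambda$, and otherwise follow its original law. Add deterministic moves to the original successors at cost $\theta/\lambda$, and to $t$ at cost $1+\theta/\lambda$. Substitution in \eqref{eq:DP} shows that $U=1+\theta V$ off the target. For the original controls $\Cc_x(p_S(a))\le\lambda+\theta/\lambda\le rC(a)$, and so $\rho_0\le r$. Thus, for every $r>1$, computing $U$ exactly under the assumption $\rho_0\le r$ is as hard as solving arbitrary discounted problems.
\end{remark}

\section{Reducing the factor to $1+\varepsilon$.}
\label{s:scheme}

In this section the control sets are finite. Let $N$ be the number of pairs $(a,z)$ with $p_z(a)>0$, and let $n=\max_a|\supp p(a)|$. We need only the singletons $S=\{z\}$ in \eqref{eq:rho}. They show that the easily computed integer
\[
\gamma=\Big\lceil\max_{x\ne t,\ a\in A(x),\ z\in\Nb(x)}\frac{p_z(a)\,c_{xz}}{C(a)}\Big\rceil
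\]
is at most $\lceil\rho_0\rceil$.

\begin{theorem}\label{thm:scheme}
Assume (A1)--(A3). Suppose that the control sets are finite, and that all costs and probabilities are rationals with numerators and denominators at most $2^L$, where $L\ge1$. Given $\varepsilon\in(0,1]$, a Las Vegas algorithm computes a stationary policy $\mu$ and a vector $\tilde U$ with
\[
U(x)\le\J(x,\mu)\le\tilde U(x)\le(1+\varepsilon)U(x)\qquad\text{for all }x\in X
\]
in expected time $N^{1+o(1)}(n\gamma L/\varepsilon)^{O(1)}$.
\end{theorem}

We use an exponential penalty, as in \cite{PST}, and minimize it through a sequence of separable convex network problems. Reductions of this kind were developed for multicommodity flows in \cite{CY,CGS}. The observation specific to our setting is that each term of a Bellman residual is bounded above by $O(\gamma)$. A very negative term makes its constraint slack, so it can be truncated. The residuals then have a bounded range, however different the costs at different nodes may be.

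\subsection{A convex program.}

Multiply the costs by $2^L$, so that $1\le C(a)\le\Gamma:=2^{2L}$. A deterministic path to $t$ shows that $U\le M\Gamma$. Let $\omega\in(\varepsilon/16,\varepsilon/8]$ be a power of two, and put
\[
H=3M\Gamma,\qquad B=4n\gamma,\qquad\sigma=\frac{\omega}{nB^2},\qquad q=\frac1\omega\Big\lceil\log_2\frac{4(N+MH)}{\omega}\Big\rceil .
\]
Thus $e^{q\omega}\ge4(N+MH)/\omega$. We work on the polytope
\[
Q=\big\{Y:\ Y(t)=0,\ \ 0\le Y(x)\le H,\ \ Y(x)-Y(z)\le\lceil3c_{xz}\rceil\ \text{ for }x\ne t,\ z\in\Nb(x)\big\}.
\]
For $a\in A(x)$ and $z\in\supp p(a)$, let
\[
y_{az}(Y)=\frac{p_z(a)\,(Y(x)-Y(z))}{C(a)},\qquad s_{az}(Y)=\max\{y_{az}(Y),-B\}.
\]
Since $\lceil3c_{xz}\rceil\le4c_{xz}$, we have $s_{az}\in[-B,B]$ on $Q$. On this interval the function $\phi(s)=s+\sigma s^2$ satisfies $0\le\phi'\le2$. Define
\[
r_a(Y)=\sum_zy_{az}(Y)=\frac{Y(x)-p(a)\cdot Y}{C(a)},\qquad R_a(Y)=\sum_z\phi(s_{az}(Y))\ \ge\ r_a(Y),
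\]
\[
\Phi(Y)=\sum_ae^{q(R_a(Y)-1)}-\sum_xY(x),\qquad\Phi^*=\min_Q\Phi .
\]
We have $0\in Q$, $\Phi(0)\le N$ and $\Phi^*\ge-MH$.

\begin{lemma}\label{lem:near}
Let $Y\in Q$ and $\Phi(Y)<\Phi^*+\omega/4$. Then $r_a(Y)\le1+\omega$ for all $a$, and every $x\ne t$ has a control $a$ with $r_a(Y)\ge1-3\omega$.
\end{lemma}

\begin{proof}
Each exponential in $\Phi(Y)$ is at most $N+1+MH\le e^{q\omega}$. Hence $r_a\le R_a\le1+\omega\le2$. Lemma \ref{lem:comp}(i) gives $Y\le2U\le H-1$. The deterministic controls give $Y(x)-Y(z)\le2c_{xz}\le\lceil3c_{xz}\rceil-1$, and therefore $y_{az}\le2\gamma$.

Fix $x\ne t$, and suppose that $R_a(Y)\le1-2\omega$ for all $a\in A(x)$. Raise $Y(x)$ by $\omega/2$. By the preceding bounds the new vector lies in $Q$. For $a\in A(x)$, the number $R_a$ grows by at most $\omega$, because $C(a)\ge1$ and $\phi'\le2$. No other $R_a$ grows. So $\Phi$ changes by at most $Ne^{-q\omega}-\omega/2\le-\omega/4$, which is impossible.

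Hence some $a\in A(x)$ satisfies
\[
1-2\omega<R_a\le\sum_zs_{az}+n\sigma B^2=\sum_zs_{az}+\omega .
\]
If one of these $s_{az}$ were equal to $-B$, the right side would be at most $-4n\gamma+2(n-1)\gamma+\omega<0$. So $s_{az}=y_{az}$ for all $z$, and $r_a>1-3\omega$.
\end{proof}

For $Y,Z\in Q$, put $w_a=e^{q(R_a(Y)-1)}$ and
\[
\Phi_Y(Z)=\sum_aw_a\big[1+q\,(R_a(Z)-R_a(Y))\big]-\sum_xZ(x).
\]
As a function of $Z$, this is a sum of convex functions of single differences $Z(x)-Z(z)$. Let $\tau$ be the largest power of two with $\tau\le\sigma/(8nq)$.

\begin{lemma}\label{lem:step}
For all $Y,Z\in Q$,
\[
\Phi_Y(Z)\le\Phi(Z)\qquad\text{and}\qquad\Phi\big(Y+\tau(Z-Y)\big)\le(1-\tau)\Phi(Y)+\tau\Phi_Y(Z).
\]
\end{lemma}

\begin{proof}
The first inequality follows from $1+v\le e^v$. For the second, fix $a$, and let $d_z=s_{az}(Z)-s_{az}(Y)$ and $\Delta=R_a(Z)-R_a(Y)$. Then $|\Delta|\le2\|d\|_1$, so $\Delta^2\le4n\|d\|_2^2$ and $|\Delta|\le4nB$. Since $s_{az}$ is convex and $\phi$ is nondecreasing on $[-B,B]$,
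\begin{align*}
R_a\big(Y+\tau(Z-Y)\big)&\le\sum_z\phi\big(s_{az}(Y)+\tau d_z\big)\\
&=R_a(Y)+\tau\Delta-\tau(1-\tau)\sigma\|d\|_2^2\ \le\ R_a(Y)+\tau\Delta-\frac{\tau\sigma\Delta^2}{8n}.
\end{align*}
Put $v=q\tau\Delta$. By the choice of $\tau$, we have $q\tau\sigma\Delta^2/(8n)\ge v^2$ and $|v|\le\sigma B/2\le1/2$. The exponential term of $a$ at the new point is therefore at most
\[
w_ae^{v-v^2}\le w_a(1+v)=(1-\tau)w_a+\tau w_a(1+q\Delta).
\]
Summing over $a$ and adding the linear terms completes the proof.
\end{proof}

\subsection{The separable subproblem.}

We use two published algorithms for digraphs with $N'$ arcs and $b$-bit integer data. An exact minimum-cost flow can be computed deterministically in time $(N')^{1+o(1)}b^{O(1)}$ \cite{flow}. Single-source shortest paths with possibly negative lengths and no negative cycle can be computed by a Las Vegas algorithm in expected time $N'(b\log N')^{O(1)}$ \cite{BNW}. The next lemma is close to known results on convex network problems \cite{AHO,CKLPPS}. We prove the form that we need.

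\begin{lemma}\label{lem:sep}
Consider a connected digraph on $X$ with $O(N)$ arcs, and let $2^b\ge N+1$. Each arc $e$ has an interval $I_e\subset[-2^b,2^b]$ that contains $0$ and has integer endpoints, and a convex $2^b$-Lipschitz function $f_e$ on $I_e$. Consider minimizing
\[
F(Z)=\sum_{e=(x,z)}f_e\big(Z(x)-Z(z)\big)\quad\text{subject to}\quad Z(t)=0,\ \ Z(x)-Z(z)\in I_e .
\]
A feasible $Z$ with $O(b)$-bit dyadic entries and $F(Z)\le\min F+2^{-b}$ can be found in expected time $N^{1+o(1)}b^{O(1)}$, plus $Nb^{O(1)}$ evaluations of the $f_e$ to accuracy $2^{-O(b)}$ at $O(b)$-bit points.
\end{lemma}

\begin{proof}
Let $\eta=2^{-cb}$ for a large constant $c$. We maintain a feasible $Z$ with entries in $\eta\mathbb{Z}$, starting from $Z=0$. Let $u_e$ be its difference along $e$. Let $\hat f_e$ be the piecewise linear interpolant of $f_e$ whose knots are $u_e$, the points $u_e\pm2^i\eta$ in $I_e$ with $i\ge0$, and the endpoints of $I_e$. It is convex, has $O(b)$ pieces, and satisfies $\hat f_e\ge f_e$. For $u\in I_e$,
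\begin{equation}\label{eq:mid}
\hat f_e\Big(\frac{u_e+u}2\Big)\le\frac{f_e(u_e)+f_e(u)}2+2^b\eta .
\end{equation}
If $|u-u_e|<\eta$, this follows from the Lipschitz bound. Otherwise the midpoint is enclosed by two consecutive knots lying between $u_e$ and $u$. At both knots $f_e$ lies below its chord from $u_e$ to $u$, which gives \eqref{eq:mid}.

Approximate the slopes of $\hat f_e$ within $\eta$ by multiples of $\eta$, and take running maxima to keep them nondecreasing. Up to an additive constant, this changes $\hat f_e$ by at most $2^{b+1}\eta$. Let $Z'$ minimize the sum of the resulting functions over the feasible set. Comparing $Z'$ with the midpoint of $Z$ and a minimizer of $F$, we obtain from \eqref{eq:mid} that
\[
F(Z')-\min F\le\tfrac12\big(F(Z)-\min F\big)+O(N2^b\eta).
\]
The initial gap is $O(N2^{2b})$, so $O(b)$ rounds suffice, provided $Z'$ can be found with entries in $\eta\mathbb{Z}$.

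After scaling, the problem defining $Z'$ is to minimize an expression
\[
\sum_x\nu_xZ(x)+\sum_ik_i\max\{Z(v_i)-Z(v_i')-\beta_i,\,0\},\qquad\sum_x\nu_x=0 .
\]
It has $O(Nb)$ terms and $O(b)$-bit integer data with $k_i\ge0$, where $k_i=+\infty$ encodes a constraint. This is the linear programming dual of a minimum-cost flow problem with arcs $v_i\to v_i'$, capacities $k_i$, costs $\beta_i$ and demands $\nu_x$ \cite[Chapter 9]{AMO}. Its optimum is finite. When computing an optimal flow, we may replace the infinite capacities by the sum of all $|\nu_x|$ and all finite $k_i$, since a basic optimal flow respects this bound. One shortest path computation in the residual network of the original flow problem then gives integer optimal potentials. Subtracting the potential of $t$ and undoing the scaling gives $Z'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scheme}]
Start from $Y=0$. In each iteration find $Z\in Q$ with $\Phi_Y(Z)\le\min_Q\Phi_Y+\omega/16$, and replace $Y$ by $Y'=Y+\tau(Z-Y)$. Lemma \ref{lem:step} gives $\min_Q\Phi_Y\le\Phi^*$ and
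\[
\Phi(Y')-\Phi^*\le(1-\tau)\big(\Phi(Y)-\Phi^*\big)+\tau\omega/16 .
\]
After $K=\tau^{-1}\lceil\log_2(8(N+MH)/\omega)\rceil$ iterations the gap is at most $\omega/8+\omega/16<\omega/4$. Let $\mu(x)$ maximize $r_a(Y)$ over $A(x)$, and let $\tilde U=Y/(1-3\omega)$. By Lemmas \ref{lem:near} and \ref{lem:comp},
\[
\J(\cdot,\mu)\le\tilde U\le\frac{1+\omega}{1-3\omega}\,U\le(1+8\omega)U\le(1+\varepsilon)U .
\]

To find $Z$, apply Lemma \ref{lem:sep}. Each pair $(a,z)$ with $a\in A(x)$ and $p_z(a)>0$ gives an arc $(x,z)$ with
\[
I_e=\big[-H,\lceil3c_{xz}\rceil\big],\qquad f_e(u)=q\,w_a\,\phi\big(\max\{p_z(a)u/C(a),-B\}\big).
\]
Each $x\ne t$ gives an arc $(x,t)$ with $I_e=[0,H]$ and $f_e(u)=-u$. Since $w_a\le e^{qnB}$, one value $b=O(qnB)$ serves for all iterations. The iterates are dyadic with $O(b+K\log(1/\tau))$ bits. The numbers $b$, $K$ and $1/\tau$, and hence the time for one evaluation of $f_e$, are polynomial in $n$, $\gamma$, $L$, $1/\varepsilon$ and $\log N$. This gives the stated running time.
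\end{proof}

\begin{remark}[\emph{Continuous modes}]
Consider an MSSP with modes of size at most $n$. Suppose that $k$ is an integer such that $C^m(\xi')\le(1+\varepsilon)C^m(\xi)$ whenever $\|\xi'-\xi\|_\infty\le1/k$. Keep only the distributions whose entries are multiples of $1/k$. This leaves at most $(k+1)^{n-1}$ controls per mode and does not increase $\gamma$. Every $\xi$ is a convex combination of retained distributions within distance $1/k$, so by Lemma \ref{lem:comp}(i) the value function grows by a factor of at most $1+\varepsilon$. Theorem \ref{thm:scheme} then applies after the costs are rounded up to rationals, at the price of one more such factor. If all the functions $\log C^m$ are $\Lambda$-Lipschitz, one can take $k=O(1+\Lambda/\varepsilon)$.
\end{remark}

\section{Discretizations of continuous deterministic problems.}
\label{s:pde}

Semi-Lagrangian schemes for time-optimal control in $\R^d$ are MSSPs \cite[Section 4]{Vlad}. A mode of an interior meshpoint $x$ consists of the other vertices $z_1,\dots,z_d$ of a nondegenerate simplex with vertex $x$. We consider the costs
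\[
C^m(\xi)=\Big|\sum_j\xi_j(z_j-x)\Big|_x ,
\]
where $|\cdot|_x$ is the norm of an inner product depending on $x$. The Eikonal equation $f\|\nabla u\|=1$ corresponds to $|v|_x=\|v\|/f(x)$.

Boundary points with positive boundary values are exit nodes. Those with value zero can be identified with $t$, which does not increase the defect. We continue to assume (A3). Below, $U$ is the exact solution of the \emph{discrete} equations.

\begin{corollary}\label{cor:obtuse}
Let $\beta\in[\pi/2,\pi)$. Suppose that, in every mode, any two nonzero vectors in the cones spanned by disjoint subsets of $\{z_j-x\}$ make an angle of at most $\beta$ in the inner product at $x$. Then Dijkstra's method gives
\[
U\le D\le U/\sin\beta .
\]
On a Cartesian grid of any dimension with the nearest-neighbor stencil, it gives $D\le\frac12(\Upsilon+\Upsilon^{-1})\,U$, where $\Upsilon$ bounds the ratio of the largest to the smallest speed at any one gridpoint.
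\end{corollary}

\begin{proof}
Given $\xi$ and $S$, put $u=\sum_{j\in S}\xi_j(z_j-x)$ and $v=\sum_{j\notin S}\xi_j(z_j-x)$. Then $\Cc_x(\xi_S)\le|u|_x$ and $C^m(\xi)=|u+v|_x$. If $\langle u,v\rangle_x\ge0$, then $|u+v|_x\ge|u|_x$. Otherwise $|u+v|_x$ is at least the distance from $u$ to the line $\R v$, which is at least $|u|_x\sin\beta$. So $\rho_0\le1/\sin\beta$, and Theorem \ref{thm:upper} applies.

On a Cartesian grid, $u$ and $v$ are orthogonal in the standard inner product, and the matrix of $\langle\cdot,\cdot\rangle_x$ has condition number at most $\Upsilon^2$. For such vectors Wielandt's inequality \cite{HJ} states that $|\langle u,v\rangle_x|\le\frac{\Upsilon^2-1}{\Upsilon^2+1}|u|_x|v|_x$. We may therefore take $\sin\beta=2\Upsilon/(\Upsilon^2+1)$.
\end{proof}

The case $\beta=\pi/2$ includes the known exactness on acute meshes \cite{Vlad}. For the Eikonal equation on a planar triangulation with angles at most $100^\circ$, Dijkstra's method errs by less than $1.6\%$, for every speed function and every mesh size.

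Dial's method is in general not exact for the nearest-neighbor Eikonal scheme, for any $\delta>0$ \cite{Vlad}. Let the grid spacing be $h$, let $0<f\le F_2$, and put $\theta=\delta F_2/h$. For the untidy queue, Rasch and Satzger \cite[Theorem 4 and the remarks after it]{RS} proved that $(D-U)/D\le\sqrt d\,\theta$. The error is in fact of second order.

\begin{corollary}\label{cor:dial}
For this scheme and $\theta\le1$, every label-setting method of width $\delta$ gives
\[
U\le D\le\sqrt{1+(d-1)\theta^2}\;U\le\Big(1+\frac{d-1}2\,\theta^2\Big)U .
\]
For Dial's method and $d\ge2$, the coefficient $(d-1)/2$ cannot be lowered.
\end{corollary}

\begin{proof}
Here $C^m(\xi)=h\|\xi\|_2/f(x)$, so the quotient in \eqref{eq:rho} is at most
\[
\big(\|\xi_S\|_2+\theta\|\xi-\xi_S\|_1\big)/\|\xi\|_2 .
\]
If $\xi_S\ne0$, then $\|\xi-\xi_S\|_1\le\sqrt{d-1}\,\|\xi-\xi_S\|_2$, and the Cauchy--Schwarz inequality bounds the quotient by $\sqrt{1+(d-1)\theta^2}$. If $\xi_S=0$, the quotient is at most $\sqrt d\,\theta$, which is no larger since $\theta\le1$. Now apply Theorem \ref{thm:upper}.

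For the last claim, take one interior gridpoint $x$, with $h=f=1$ and $\delta=\theta=1/k$ for a large integer $k$. Give one neighbor on the first axis the boundary value $\delta-\epsilon$, where $0<\epsilon<\delta$. Give one neighbor on each other axis the value $1$, and give large values to the remaining neighbors. Then $x$ is accepted with the label $1+\delta-\epsilon$, together with its neighbors of value $1$. As $\epsilon\to0$, $U(x)$ tends to $1+\delta-\zeta$, where $\zeta\in(0,\delta)$ solves the upwind equation
\[
(1-\zeta)^2+(d-1)(\delta-\zeta)^2=1 .
\]
Hence $\zeta=\frac{d-1}2\delta^2+O(\delta^3)$, and $D(x)/U(x)$ tends to $1+\frac{d-1}2\theta^2+O(\theta^3)$.
\end{proof}

A relative error $O(h)$ is thus guaranteed by buckets of width $h^{3/2}/F_2$. The estimate of \cite{RS} requires a width of order $h^2/F_2$.

\section{Conclusions.}
\label{s:concl}

For OSSPs with positive costs, the exactness of label-setting on absolutely causal modes is the endpoint of the general inequality $U\le D\le\rho_\delta U$. The defect $\rho_0$ is the exact worst-case ratio of Dijkstra's method for each node type. For finite control sets and rational data, it also bounds the work needed to reach a prescribed relative accuracy.

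The lower bound ranges over graphs and exit costs, and the error on a particular graph may be smaller. For $\delta>0$ we have shown sharpness only to leading order for the Eikonal scheme. The exact ratio of Dial's method for a general node type remains open.

The algorithm of Theorem \ref{thm:scheme} is not a label-setting method, and we make no claim about its practical speed. By Remark \ref{rem:hard}, replacing $1/\varepsilon$ by $\log(1/\varepsilon)$ in its running time would give an almost linear high-accuracy algorithm for all discounted problems with boundedly many successors per control. It would be useful to know whether a small number of shortest path computations can replace the minimum-cost flows.

\end{document}
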